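# A Short Proof of Converse Duality for Convex Programs with a Norm in the Objective

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

This note concerns the problem

(PL) Minimize $\varphi(\mathbf x)=f(\mathbf x)+\|A\mathbf x+\mathbf b\|$ subject to $\mathbf g(\mathbf x)\geqslant 0$,

where $f:R^n\to R$ is convex and differentiable, the components of $\mathbf g:R^n\to R^t$ are concave and differentiable, $A$ is an $m\times n$ matrix, $\mathbf b\in R^m$, and $\|\cdot\|$ is any norm on $R^m$. Write $\mathbf d$ for the gradient of $f$, $G$ for the Jacobian matrix of $\mathbf g$, and $\|\cdot\|^*$ for the dual norm. Extending work of Mond and Schechter [12], Watson [13] paired (PL) with the problem

(DL) Maximize
$$F(\mathbf y,\mathbf v,\boldsymbol\lambda)=f(\mathbf y)+\boldsymbol\lambda^TG(\mathbf y)\mathbf y-\mathbf d(\mathbf y)^T\mathbf y+\mathbf v^T\mathbf b-\boldsymbol\lambda^T\mathbf g(\mathbf y)$$
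subject to
$$\mathbf v^TA+\mathbf d(\mathbf y)^T=\boldsymbol\lambda^TG(\mathbf y),\qquad \|\mathbf v\|^*\leqslant 1,\qquad \boldsymbol\lambda\geqslant 0.$$

The result which he calls the main theorem [13, Theorem 7] states that if $(\mathbf y,\mathbf v,\boldsymbol\lambda)$ solves (DL) and the Hessian matrix
$$M=\nabla^2(\boldsymbol\lambda^T\mathbf g-f)(\mathbf y)$$
is nonsingular, then $\mathbf y$ solves (PL). We prove this by showing that, if it failed, minimizing one explicit function over one ball would produce a better point for (DL). No constraint qualification is assumed for either problem.

Earlier proofs of theorems of this kind follow three routes.

1. *A multiplier rule is applied to the dual problem.* Watson assumes a constraint qualification for (DL), extends Farkas' lemma to handle the nondifferentiable constraint $\|\mathbf v\|^*\leqslant1$, and solves for the resulting multipliers [13, Lemmas 3–5]. He then invokes his characterization of primal solutions. For differentiable programs, Craven and Mond [1] use the Fritz John conditions.

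2. *The equality constraint of the dual is solved for $\mathbf y$ by the implicit function theorem.* This is the route to the theorem of Hanson [5] and Huard [7]; see Mangasarian [9, Chapter 8].

3. *Strict convexity of the Lagrangian, or uniqueness of its minimizer, is combined with a general theorem.* This may be a minimax theorem (Mangasarian and Ponstein [10]), the theory of the perturbation function (Geoffrion [4]), or the differentiability of a minimum with respect to parameters (Danskin [2], Falk [3]).

The proof below needs none of these tools. It rests on the facts that a continuous function attains its minimum on a compact set, and that the gradient of a differentiable function vanishes at an interior minimum. It is closest to the third route, from which we take the observation that uniqueness of the minimizer is the essential hypothesis. The contribution is the argument, and the remarks in Section 3 say which ideas in it are borrowed.

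In what follows, $\nabla$ always refers to the variable in $R^n$. The Hessian is understood as the derivative of the gradient, and need exist only at $\mathbf y$. The only property of the norm which we use is the standard identity
$$\|\mathbf s\|=\max_{\|\mathbf v\|^*\leqslant1}\mathbf v^T\mathbf s,\qquad \mathbf s\in R^m \tag{1.1}$$
(see Householder [6]).

## 2. The Lagrangian

Let $C$ be the convex set of pairs $\mathbf u=(\mathbf v,\boldsymbol\lambda)$ with $\|\mathbf v\|^*\leqslant1$ and $\boldsymbol\lambda\geqslant0$, and put
$$L(\mathbf x,\mathbf u)=f(\mathbf x)+\mathbf v^T(A\mathbf x+\mathbf b)-\boldsymbol\lambda^T\mathbf g(\mathbf x).$$
This function is affine in $\mathbf u$, and for $\mathbf u\in C$ it is convex and differentiable in $\mathbf x$.

Both problems can be read off from $L$. Maximizing over $\mathbf v$ by (1.1), and separately over $\boldsymbol\lambda\geqslant0$, gives
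$$\sup_{\mathbf u\in C}L(\mathbf x,\mathbf u)=\begin{cases}\varphi(\mathbf x)&\text{if }\mathbf g(\mathbf x)\geqslant0,\\ +\infty&\text{otherwise.}\end{cases} \tag{2.1}$$
The equality constraint of (DL) says that $\nabla L(\mathbf y,\mathbf u)=0$. Multiplying that constraint on the right by $\mathbf y$ shows that $F=L$ wherever it holds. Hence (DL) is the problem
$$\text{maximize } L(\mathbf y,\mathbf u)\quad\text{subject to}\quad \nabla L(\mathbf y,\mathbf u)=0,\quad \mathbf u\in C. \tag{2.2}$$

The matrix $M$ enters only through the following familiar fact.

**Lemma.** *If $(\mathbf y,\mathbf u)$ is feasible for* (DL) *and $M$ is nonsingular there, then $\mathbf y$ is the unique minimizer of $L(\cdot,\mathbf u)$ on $R^n$.*

*Proof.* A stationary point of a convex function is a minimizer, so $\mathbf y$ is one. If $\mathbf x$ is also a minimizer, then by convexity so is every point of the segment joining them. Thus
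$$\nabla L(\mathbf y+\theta(\mathbf x-\mathbf y),\mathbf u)=0,\qquad 0\leqslant\theta\leqslant1.$$
Differentiating at $\theta=0$ gives $-M(\mathbf x-\mathbf y)=0$, so $\mathbf x=\mathbf y$. Q.E.D.

## 3. Converse Duality

**Theorem.** *Suppose that $(\mathbf y,\mathbf u)=(\mathbf y,\mathbf v,\boldsymbol\lambda)$ solves* (DL), *and that $M$ is nonsingular or, more generally, that $\mathbf y$ is the unique minimizer of $L(\cdot,\mathbf u)$. Then $\mathbf y$ is the unique solution of* (PL), *and $\varphi(\mathbf y)=F(\mathbf y,\mathbf v,\boldsymbol\lambda)$.*

*Proof.* Let $c=L(\mathbf y,\mathbf u)$, the optimal value of (DL). By the lemma, under either hypothesis the function $p=L(\cdot,\mathbf u)-c$ is zero at $\mathbf y$ and positive elsewhere. We claim that
$$L(\mathbf y,\mathbf w)\leqslant c\qquad\text{for all }\mathbf w\in C. \tag{3.1}$$

Suppose that some $\mathbf w\in C$ violates (3.1). By continuity, $q=L(\cdot,\mathbf w)-c$ is positive throughout a closed ball $B$ of positive radius centered at $\mathbf y$. Let $S$ be the boundary of $B$, and put
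$$\alpha=\min_S p>0,\qquad \beta=q(\mathbf y)>0,\qquad h=\beta p+\alpha q.$$
Then
$$h>0\ \text{ on }B,\qquad h(\mathbf y)=\alpha\beta,\qquad h>\alpha\beta\ \text{ on }S.$$
The minimum of $h$ over $B$ is therefore attained at an interior point $\mathbf z$, where $\nabla h(\mathbf z)=0$ and $h(\mathbf z)>0$. Now $\mathbf u'=(\beta\mathbf u+\alpha\mathbf w)/(\alpha+\beta)$ lies in $C$, and since $L$ is affine in its second argument,
$$L(\cdot,\mathbf u')=c+\frac{h}{\alpha+\beta}.$$
So $(\mathbf z,\mathbf u')$ is feasible for (2.2) with value greater than $c$. This contradiction proves (3.1).

Equality holds in (3.1) at $\mathbf w=\mathbf u$, so (2.1) gives $\mathbf g(\mathbf y)\geqslant0$ and $\varphi(\mathbf y)=c$. For any $\mathbf x\neq\mathbf y$ with $\mathbf g(\mathbf x)\geqslant0$, it also gives
$$\varphi(\mathbf x)\geqslant L(\mathbf x,\mathbf u)=c+p(\mathbf x)>c.$$
Q.E.D.

*Remark 1.* Moving the multiplier from $\mathbf u$ toward $\mathbf w$ is a classical idea. It underlies Danskin's theorem [2] and the proof of the minimax theorem for strictly convex functions (see, for example, Karlin [8]). In its usual form, which is the shortest alternative known to us, one takes a minimizer $\mathbf y(\theta)$ of $L(\cdot,(1-\theta)\mathbf u+\theta\mathbf w)$ for each small $\theta>0$, deduces that $L(\mathbf y(\theta),\mathbf w)\leqslant c$, and lets $\theta\to0$. The work then lies in proving that these minimizers exist on the noncompact set $R^n$ and converge to $\mathbf y$, either by the implicit function theorem or by a separate stability argument. Choosing the ball first, inside the set where $q>0$, removes the family $\mathbf y(\theta)$, its convergence and the passage to the limit. The single value $\theta=\alpha/(\alpha+\beta)$ suffices.

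*Remark 2.* Finding a stationary point by comparing the center of a ball with its boundary is the device of Rolle's theorem. McShane [11] applies it to penalty functions in his proof of the multiplier rule. Here it is applied to the Lagrangian itself, whose stationary points, for multipliers in $C$, are exactly the feasible points of (DL).

**Example.** Take $n=m=1$, $t=0$ and $\varphi(x)=f(x)+|x|$.

If $f(x)=x^4$, then (DL) maximizes $-3y^4$ subject to $4y^3+v=0$ and $|v|\leqslant1$, and its solution is $y=v=0$. Here $M=0$, so [13, Theorem 7] does not apply. The theorem above does, since $L(x,0)=x^4$ has a unique minimizer.

If $f\equiv0$, every pair $(y,0)$ solves (DL), while only $y=0$ solves (PL). The uniqueness hypothesis therefore cannot simply be omitted.
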